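\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newcommand{\IDCG}{\operatorname{IDCG}}
\newcommand{\Ex}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{A Dichotomy for Exact Risk Certificates in Reranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the only evidence is a set of weak comparisons, the worst-case nDCG loss of a reranking is attained by binary gains. Strict preferences and graded labels break this property. We determine the exact risk, or prove it intractable, for every finite gain scale and every family of judgment types containing weak comparisons and the two extreme labels. The deciding property is whether the judgments are preserved by a random midpoint, an unbiased symmetric rule for merging two gains. If they are, the risk satisfies a min--max formula, and a worst-case witness and a matching proof of safety are computable in polynomial time. If they are not, approximating the risk within some positive constant is NP-hard. The tractable side includes all mixtures of strict preferences, margins, ties, and absolute grades, and has the binary-witness theorem as a special case.
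\end{abstract}

\section{Introduction}
A reranker that helps on average can still harm an individual query. \citet{wang2026} guard against this by computing the largest nDCG loss consistent with accepted comparisons $g_j\ge g_i$. Their main theorem states that a binary gain vector attains this loss, which reduces verification to maximum closure.

Judges often say more: one document is strictly better, another has grade two, a third is at most one grade behind. Such evidence lies outside that theorem, as its authors note. The omission matters. In their development data, 22 of 169 safe proposals cannot be certified even from the complete weak order. With richer evidence, rounding gains to zero and one can violate the judgments, so the level-set proof no longer applies.

We identify exactly which evidence admits efficient exact certificates, assuming $\mathrm P\ne\mathrm{NP}$. For all such evidence we give one min--max formula for the risk and one linear program that evaluates it. For all other evidence we prove hardness of approximation, with actual rankings and the standard discount.

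\section{Evidence-Conditioned Risk}
\label{sec:risk}
Fix an incumbent $\pi_0$ and a proposal $\pi_P$. The set $C$, of size $N$, holds both top-$K$ lists and every document mentioned in the evidence. Discounts satisfy $w_1\ge\dots\ge w_K>0$, with $w_j=0$ for $j>K$. The \emph{standard} discount is $w_j=1/\log_2(j+1)$ for $j\le K$. Write $a_d$ for the discount of document $d$ in $\pi_0$ minus its discount in $\pi_P$, and $T_m(b)$ for the sum of the $m$ largest entries of a vector $b$. Then
\begin{equation}
 Z_m=\sum_{j\le m}w_j,\qquad
 \IDCG(g)=\sum_{m\le K}(w_m-w_{m+1})\,T_m(g).
\label{eq:idcg}
\end{equation}

Gains lie on a \emph{scale} $D=\{0=\gamma_0<\dots<\gamma_G\}$ of rationals, with $G\ge1$ and steps $\Delta_t=\gamma_t-\gamma_{t-1}$. A \emph{judgment type} is any relation $\rho\subseteq D^r$. An \emph{assertion} says that the gains of $r$ named documents form a tuple of $\rho$. A \emph{family} $\Gamma$ is any set of judgment types that contains the weak comparison. \emph{Evidence} $E$ is a finite, satisfiable list of assertions from $\Gamma$, together with the vacuous assertion $g_d\in D$ for each document. Gains satisfying $E$ are \emph{admissible}, and the risk is
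\begin{equation}
 R(E)=\max\Bigl(\{0\}\cup\Bigl\{\frac{a^\top g}{\IDCG(g)}: g\ne0\text{ admissible}\Bigr\}\Bigr).
\end{equation}
For a vector $b$ in place of $a$, the risk with no evidence is found by sorting:
\begin{equation}
 R_0(b)=\max\Bigl\{0,\ \max_{1\le m\le N}T_m(b)/Z_m\Bigr\}.
\end{equation}

Our certificates use the evidence to shift $a$ and then apply $R_0$. Encode gains by the indicators $z^t_d=\mathbf1[g_d\ge\gamma_t]$, $1\le t\le G$. A \emph{price} for an assertion is an affine function of its documents' indicators that is non-negative whenever the assertion holds. Let $\mathcal Y(E)$ contain the \emph{shifts} $y=(y^1,\dots,y^G)$, $y^t\in\mathbb R^C$, for which
\begin{equation}
 \sum_t\Delta_t\,(y^t)^\top z^t=\sum_{e\in E}p_e(z)
\label{eq:price}
\end{equation}
holds identically in $z$, for some choice of one price $p_e$ per assertion.

A map $f:D^k\to D$ \emph{preserves} $\Gamma$ if applying it coordinatewise to $k$ tuples of any $\rho\in\Gamma$ gives a tuple of $\rho$. In particular, such a map is monotone. A \emph{midpoint} of $\Gamma$ is a random map $f:D^2\to D$ whose outcomes all preserve $\Gamma$, and which satisfies
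\begin{equation}
 f(s,s')=f(s',s),\qquad \Ex f(s,s')=\frac{s+s'}2\qquad(s,s'\in D).
\end{equation}

\begin{theorem}[Exact risk dichotomy]
\label{thm:main}
Let $\Gamma$ be a family on a scale $D$.
\begin{enumerate}
\item[(i)] If $\Gamma$ has a midpoint, then for all rankings, discounts, and evidence from $\Gamma$,
\begin{equation}
 R(E)=\min_{y\in\mathcal Y(E)}\ \max_{1\le t\le G}R_0(a+y^t).
\label{eq:main}
\end{equation}
A positive risk is attained by gains using only values that the midpoint can output. For rational discounts and assertions given by tables, the risk, an optimal shift with its prices, and gains attaining a positive risk are computable in polynomial time, with the scale part of the input.
\item[(ii)] If $\Gamma$ has no midpoint, use the standard discount and let evidence also contain the labels $g_d=0$ and $g_d=\gamma_G$. For every rational $\varepsilon\in[0,1)$ there is $\delta>0$ such that distinguishing $R(E)\le\varepsilon$ from $R(E)\ge\varepsilon+\delta$ is NP-hard. On some instances the two sides of Eq.~\ref{eq:main} differ by at least $\delta$.
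\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
Comparisons can express the denominator. For a vector $g$ with $n$ entries,
\begin{equation}
 T_m(g)=\min\Bigl\{\sum_d u_d-(n-m)\tau:\ u_d\ge g_d,\ u_d\ge\tau\ \ \forall d\Bigr\},
\label{eq:top}
\end{equation}
and the minimum is attained on the scale. We use this twice. First, it shows that monotone unbiased rounding cannot increase expected ideal DCG. Second, it lets evidence and linear weights single out the most evenly spread solutions of an instance. Two such solutions suffice to encode independent set. If there is always just one, it inherits every symmetry of its instance, and this yields unbiased symmetric rounding rules with any number of arguments. These rules make a linear relaxation exact, and Eq.~\ref{eq:main} is its dual. Appendices~\ref{app:mid}--\ref{app:hard} contain the full proof.

Unbiasedness forces $f(0,0)=0$ and $f(\gamma_G,\gamma_G)=\gamma_G$. Every midpoint therefore preserves the two extreme labels, and they are available in both parts of the theorem. The right side of Eq.~\ref{eq:main} is an upper bound for all evidence, so a reviewer needs no knowledge of midpoints. It suffices to check each price against its table, add the prices, and sort $G$ vectors. In case (ii), no system of short, efficiently checkable proofs certifies all safe proposals unless $\mathrm{NP}=\mathrm{coNP}$.

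\paragraph{Recovering binary witnesses.}
Weak comparisons have the midpoint $f(s,s')=\gamma_G\mathbf1[(s+s')/2>\theta]$, with $\theta$ uniform on $[0,\gamma_G)$. Its outputs are $0$ and $\gamma_G$, so on every scale a binary vector attains the risk; the constant vector does so when the risk is zero. Real gains can be approximated by rational gains in the same weak order. This gives Theorem~1 of \citet{wang2026}.

\paragraph{Why binary gains can fail.}
Take $K=3$, the standard discount, the scale $\{0,1,3,7\}$, incumbent $(1,2,3)$, and proposal $(3,1,2)$. Then $a\approx(.3691,.1309,-.5)$. Even the complete weak order $g_2\ge g_3\ge g_1$ leaves risk $.1309$.

Accept instead the single strict preference $g_3>g_1$. Every admissible multiple of a binary vector now has negative loss, yet $g=(0,7,1)$ loses $.0546$. The prices $.5344\,(g_3-g_1-1)$ and $(.5344/7)(7-g_2)$ shift $a$ to $(-.1654,.0546,.0344)$ at every level. This vector has $R_0=.0546$, so the risk is $.0546$ to the displayed precision.

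\paragraph{Computation.}
Equation~\ref{eq:top} turns Eq.~\ref{eq:main} into one linear program, which does not refer to the midpoint. A further $N$ programs produce a witness. For weak comparisons alone, an optimal shift has a closed form and uses at most $N-1$ comparisons (Appendix~\ref{app:impl}).

\section{Worked Cases}
\label{sec:cases}
\paragraph{Preferences and grades.}
A fair coin choosing between $\min$ and $\max$ is symmetric and unbiased on every scale. It preserves each judgment type closed under coordinatewise minimum and maximum. These include any set of allowed grades for one document and all conjunctions of implications ``$g_i\ge s\Rightarrow g_j\ge s'$''. Strict preferences, ties, and margins in gain or in grade are such conjunctions. Part (i) thus covers arbitrary mixtures of them. Once strict preferences are in use, nothing outside this closed class can be added.

\begin{proposition}[Strict preferences]
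\label{prop:strict}
Suppose that $\Gamma$ contains the strict comparison, or that $G=1$. Then $\Gamma$ has a midpoint if and only if each of its types is closed under coordinatewise minimum and maximum.
\end{proposition}

\paragraph{Gain values matter.}
Consider grades $0,1,2$ and the judgment that two grades sum to at most two. It is not closed under maximum. With linear gains, round $(s+s')/2$ toward $1$ or away from $1$ according to a fair coin. Both maps are monotone and commute with $s\mapsto2-s$, so they preserve $g_i\le2-g_j$ and form a midpoint.

With exponential gains $\{0,1,3\}$, the allowed pairs of largest total gain are $(0,3)$ and $(3,0)$. A midpoint would merge them into an allowed pair with equal entries and expected total $3$. Such pairs have total at most $2$. The same judgments are therefore tractable under linear gains and hard under exponential gains. Table~\ref{tab:cases} applies this test to further types. Its last row is preserved by thresholding and so always has binary witnesses. Binary witnesses are thus neither necessary nor sufficient for efficient verification.

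\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Added to weak comparisons & Scale & Risk & Midpoint or obstruction\\
\midrule
Nothing & any & exact & random threshold\\
Strict preferences, margins, grade sets & any & exact & minimum or maximum\\
Two grades sum to at most two & $\{0,1,2\}$ & exact & round inward or outward\\
Two grades sum to at most two & $\{0,1,3\}$ & hard & maximize $g_i+g_j$\\
At least one of $i,j$ is relevant & any & hard & minimize $g_i+g_j$\\
At most one of $i,j$ has the top grade & any & hard & maximize $g_i+g_j$\\
$g_\ell\le\max(g_i,g_j)$ & any & hard & maximize $g_\ell$, then minimize $g_i+g_j$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} on sample families. In each hard row, the optimal pairs $(g_i,g_j)$ are exactly $(p,s)$ and $(s,p)$ for some $p<s$, which excludes a midpoint by Lemma~\ref{lem:equiv}.}
\label{tab:cases}
\end{table}

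\paragraph{Guaranteed improvement and judge errors.}
Our risk is clipped at zero and trusts every assertion. Removing either feature makes even the simplest evidence intractable. For the second, \citet[Appendix~F]{wang2026} define a risk $R^{(k)}_{\rm mix}$ allowing $k$ false comparisons or zero labels. It equals the maximum of zero and $a(S)/Z_{|S|}$, where $a(S)=\sum_{d\in S}a_d$, over non-empty sets $S$ whose indicator violates at most $k$ assertions.

\begin{proposition}[Two further limits]
\label{prop:limits}
Use the standard discount and fix a rational $\varepsilon$.
\begin{enumerate}
\item[(a)] If $-1<\varepsilon<0$, it is NP-hard to decide whether some admissible gains have loss above $\varepsilon$, even for weak comparisons and labels on the scale $\{0,1\}$.
\item[(b)] If $0\le\varepsilon<1$, it is NP-hard to decide whether $R^{(k)}_{\rm mix}>\varepsilon$ when $k$ is part of the input.
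\end{enumerate}
\end{proposition}

\section{Related Work}
The risk model, the no-evidence formula, and the binary-witness theorem come from \citet{wang2026}. Maximized effectiveness difference handles labels on single documents: \citet{tan2015} fix the nDCG denominator and leave further constraints on the gains to future work, while \citet{moffat2018} lets the denominator vary. Equation~\ref{eq:top} is the formulation of \citet{ogryczak2003} after a change of variables. The minimum--maximum rule is the basis of submodular optimization on lattices \citep{topkis1978}, and rounded midpoints appear in discrete convex analysis \citep{murota2003}.

Our tools come from valued constraint satisfaction, where a midpoint is a binary symmetric fractional polymorphism. Rounding with such maps, treating maps as solutions of an instance, and defining relations by optimization are standard there. \citet{thapper2016} prove a dichotomy with a two-argument criterion for finite-valued costs, a setting that excludes assertions. With hard constraints, exactness of the basic relaxation is characterized by symmetric fractional polymorphisms of all arities \citep{kolmogorov2015}, and the general classifications use stronger algorithms \citep{kolmogorov2017,thapper2017}. Those classifications apply to linear objectives, and hence to threshold tests rewritten by Eq.~\ref{eq:top}. We show directly that comparisons reduce the criterion to one two-argument rule and make the basic relaxation exact in every tractable case. From this we derive the nDCG formula and the matching hardness for actual rankings.

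\section{Conclusion}
Exact nDCG certificates extend from weak comparisons to every family of judgments with a midpoint, and efficient verification extends no further. A single formula covers all tractable families. It supplies a witness when a proposal is unsafe and a short proof when it is safe.

\section*{Limitations}
The results are theoretical. We have not measured how many more proposals richer judgments certify, or how reliably a judge supplies them. Scales are finite, and running time counts the tables of the assertions, so compactly described constraints on many documents are outside the algorithmic claim. Irrational discounts are handled to any requested precision.

Part (ii) needs the extreme labels. On $\{0,1,2\}$, the judgment ``at most one of two has the top grade'' has no midpoint. Without labels it has no effect on the risk, since every $0/1$ vector satisfies it. The hardness results concern growing $K$ and do not rule out enumeration on short lists.

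\section*{Ethical Considerations}
This work uses no data or participants. A certificate is only as reliable as the assertions it prices, and stronger assertions give a biased judge more influence. It addresses relevance alone.

\appendix

\section{Proof of the Midpoint Characterization}
\label{app:mid}
We first verify Eq.~\ref{eq:top}. For a feasible point, use $u_d\ge g_d$ on $m$ largest entries and $u_d\ge\tau$ on the others; the objective is at least $T_m(g)$. Equality holds when $\tau$ is the $m$th largest entry and $u_d=\max(g_d,\tau)$. These values lie in $D$ whenever the entries of $g$ do.

Call a non-empty relation $X\subseteq D^n$ \emph{forced} if there are evidence from $\Gamma$ on some set of variables and a rational vector $c$ such that $X$ is the projection, onto $n$ of the variables, of the admissible maximizers of $c^\top g$. Products and projections of forced relations are forced. Two more operations keep a relation forced.
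\begin{itemize}
\item We may add variables and assertions, provided that some tuple of $X$ extends to them. The maximum of $c$ is then unchanged.
\item We may keep only the tuples maximizing a second rational vector $c'$. As $D$ is finite, $c+\eta c'$ does this for small rational $\eta>0$.
\end{itemize}
By Eq.~\ref{eq:top}, the minimizers of $T_m$ over a forced relation are therefore forced. An \emph{exclusive pair} is a relation $\{(p,s),(s,p)\}$ with $p<s$.

\begin{lemma}[Unique balanced point]
\label{lem:unique}
If no exclusive pair is forced, then every forced $X\subseteq D^n$ has exactly one tuple minimizing $(T_1,\dots,T_n)$ lexicographically.
\end{lemma}
\begin{proof}
The set $X^*$ of such tuples is forced, by minimizing $T_1,\dots,T_n$ in turn. Its tuples are rearrangements of one another, so they lie on a sphere. Suppose that $|X^*|\ge2$. The convex hull of $X^*$ then has an edge, which is its set of maximizers for some rational vector (zero if the hull is a segment). A line meets a sphere at most twice, so the edge contains exactly two tuples $u,v$ of $X^*$. Thus $\{u,v\}$ is forced.

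On the coordinates where they differ, $u$ and $v$ have the same multiset of values. Let $s$ be its largest element. There are coordinates $i,j$ with $v_i=s>u_i$ and $u_j=s>v_j$. Put $p=u_i$ and $q=v_j$. Exchanging $(u,i)$ with $(v,j)$ if necessary, assume $p\le q$. Projection shows that $\{(p,s),(s,q)\}$ is forced.

Take two copies $(\xi,\zeta)$ and $(\xi',\zeta')$ of this relation, and assert $\xi\le\zeta'$. Since $p\le q<s$, this removes exactly the case $\xi=\xi'=s$. Maximizing $\xi+\xi'$ and projecting onto $(\xi,\xi')$ forces $\{(p,s),(s,p)\}$, a contradiction.
\end{proof}

A \emph{$k$-mean} is a random map $f:D^k\to D$ whose outcomes preserve $\Gamma$ and are invariant under permuting arguments, with $\Ex f(s_1,\dots,s_k)=\frac1k\sum_i s_i$ for all arguments. A midpoint is a $2$-mean. Outcomes of probability zero are always discarded.

\begin{lemma}[From two arguments to all]
\label{lem:equiv}
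The following are equivalent: (a) $\Gamma$ has a midpoint; (b) no exclusive pair is forced; (c) $\Gamma$ has a $k$-mean for every $k\ge2$.
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). Suppose that some evidence and weights $c$ force an exclusive pair. Let the maximizers $g,g'$ project to $(p,s)$ and $(s,p)$. For a midpoint $f$, the vector $f(g,g')$ is admissible and its expected weight is the maximum. Every outcome is therefore a maximizer. But it projects to $(f(p,s),f(s,p))$, whose entries are equal, a contradiction.

(b)$\Rightarrow$(c). View a map $D^k\to D$ as a vector with one coordinate for each element of $D^k$. Each choice of $\rho\in\Gamma$ and of $k$ tuples of $\rho$ imposes one assertion of type $\rho$ on these coordinates. The maps preserving $\Gamma$ form the solution set $\mathcal P$ of these assertions. Finitely many of the assertions suffice, since there are finitely many maps. The set $\mathcal P$ contains the $k$ projections $(s_1,\dots,s_k)\mapsto s_i$, and it is forced with $c=0$.

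Permuting the $k$ arguments permutes the coordinates and leaves $\mathcal P$ invariant. Let $\mathcal S\subseteq\mathcal P$ be the set of fixed points, that is, the symmetric maps. Let $\mu$ be the average of the $k$ projections. A $k$-mean exists exactly when $\mu$ lies in the convex hull of $\mathcal S$.

Suppose it does not. Then some rational $c$ has $c^\top f<c^\top\mu$ for all $f\in\mathcal S$; take $c=0$ if $\mathcal S$ is empty. Averaging $c$ over the permutations changes none of these inner products, so we may take $c$ invariant. The maximizers of $c$ over $\mathcal P$ then form an invariant forced relation. By Lemma~\ref{lem:unique}, it has a unique lexicographic minimizer $f$ of $(T_1,T_2,\dots)$. These sums do not depend on the order of coordinates, so uniqueness gives $f\in\mathcal S$. However, $f$ maximizes $c$ over $\mathcal P$, and $\mu$ is an average of points of $\mathcal P$. Hence $c^\top f\ge c^\top\mu$, a contradiction.

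(c)$\Rightarrow$(a) is the case $k=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
The coin between $\min$ and $\max$ proves sufficiency. For necessity, take a midpoint. Each outcome satisfies $f(s,s)=s$. For $G=1$ this follows from unbiasedness; otherwise it holds because $s\mapsto f(s,s)$ is strictly increasing on $D$. By monotonicity and unbiasedness, $f(\gamma_{t-1},\gamma_t)$ takes each of its two arguments with probability one half. For $t<G$, preserving strict comparison shows that $f(\gamma_{t-1},\gamma_t)=\gamma_t$ implies $f(\gamma_t,\gamma_{t+1})=\gamma_{t+1}$.

Fix an outcome with $f(\gamma_0,\gamma_1)=\gamma_1$. It rounds every adjacent pair up, so monotonicity gives $s<f(s,s')\le s'$ whenever $s<s'$. Let $u,v\in\rho\in\Gamma$. The set $X=\{x\in\rho:x\le\max(u,v)\}$ is closed under $f$. Take a maximal element $x^*$ of $X$ and any $x\in X$, and replace $x$ by $f(x,x^*)$ a total of $G$ times. Coordinates that started at or below $x^*$ end equal to it, and coordinates that started above it remain strictly above. By maximality there are none of the latter. Thus $x^*\ge u$ and $x^*\ge v$, so $\max(u,v)=x^*\in\rho$.

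An outcome with $f(\gamma_{G-1},\gamma_G)=\gamma_{G-1}$ rounds every adjacent pair down. The same argument with the order reversed gives closure under minimum.
\end{proof}

\section{Proof of the Exact Risk Formula}
\label{app:formula}
Let $Q$ contain the real vectors $z=(z^1,\dots,z^G)$ with the following property: for each assertion, the restriction of $z$ to its documents is a convex combination of indicator vectors of assignments that it allows. This is a rational polytope with coordinates in $[0,1]$. It contains the indicator vector $z(g)$ of each admissible $g$. Define
\begin{equation}
 \bar z=\sum_t\Delta_tz^t,\qquad I(z)=\sum_t\Delta_t\IDCG(z^t).
\end{equation}
For $x\ge0$ with level sets $S_\theta=\{d:x_d\ge\theta\}$, we have the identities used by \citet{wang2026}:
\begin{equation}
 b^\top x=\int_0^\infty b(S_\theta)\,d\theta,\qquad
 \IDCG(x)=\int_0^\infty Z_{|S_\theta|}\,d\theta .
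\label{eq:layer}
\end{equation}
They give $I(z(g))=\IDCG(g)$ for $g\in D^C$. Since $b(S)\le R_0(b)Z_{|S|}$, they also give $b^\top x\le R_0(b)\IDCG(x)$.

\begin{lemma}[Rounding]
\label{lem:round}
Suppose that $\Gamma$ has a midpoint. For each rational $z\in Q$ there is a random admissible $g$ with $\Ex g=\bar z$ and $\Ex\IDCG(g)\le I(z)$.
\end{lemma}
\begin{proof}
We first show that every $k$-mean $f$ and all $g^1,\dots,g^k\in D^C$ satisfy
\begin{equation}
 \Ex\IDCG\bigl(f(g^1,\dots,g^k)\bigr)\le\frac1k\sum_i\IDCG(g^i).
\label{eq:jensen}
\end{equation}
Fix $m$. For each $i$, take a minimizer $(u^i,\tau^i)$ of Eq.~\ref{eq:top} for $g^i$ with values in $D$. Every outcome of $f$ is monotone, so $f(u^1,\dots,u^k)$ and $f(\tau^1,\dots,\tau^k)$ are feasible in Eq.~\ref{eq:top} for $f(g^1,\dots,g^k)$. By unbiasedness their expected objective is $\frac1k\sum_iT_m(g^i)$. This bounds the expectation of $T_m$. Summing with the non-negative coefficients in Eq.~\ref{eq:idcg} proves Eq.~\ref{eq:jensen}.

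Now choose the convex combinations that place $z$ in $Q$ to be rational, with common denominator $k\ge2$. Each assertion then has $k$ allowed assignments, with repetition, whose indicators average to the restriction of $z$. For a document $d$, exactly $kz^t_d$ of the $k$ assigned values are at least $\gamma_t$. Their multiset therefore does not depend on the assertion. List it as $g^1_d\ge\dots\ge g^k_d$.

Let $f$ be a $k$-mean, which exists by Lemma~\ref{lem:equiv}, and put $g=f(g^1,\dots,g^k)$. By symmetry, the restriction of $g$ to any assertion equals $f$ applied to that assertion's $k$ allowed assignments. So $g$ is admissible, and $\Ex g=\bar z$. Finally, $g^i_d\ge\gamma_t$ exactly when $z^t_d\ge i/k$. Applying Eq.~\ref{eq:layer} twice,
\[
 \frac1k\sum_i\IDCG(g^i)=\sum_t\Delta_t\,\frac1k\sum_i Z_{|\{d\,:\,z^t_d\ge i/k\}|}=I(z).
\]
Equation~\ref{eq:jensen} completes the proof.
\end{proof}

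\begin{proof}[Proof of Eq.~\ref{eq:main}]
Every price is non-negative on $Q$. For $y\in\mathcal Y(E)$ and $z\in Q$, Eq.~\ref{eq:price} therefore gives
\begin{equation}
 a^\top\bar z\le\sum_t\Delta_t(a+y^t)^\top z^t\le I(z)\max_tR_0(a+y^t).
\label{eq:sound}
\end{equation}
Taking $z=z(g)$ shows that $R(E)\le\max_tR_0(a+y^t)$. This step needs no midpoint.

For the converse, put $\lambda=R(E)\ge0$. All admissible $g$ satisfy $a^\top g\le\lambda\IDCG(g)$. By Lemma~\ref{lem:round}, $a^\top\bar z\le\lambda I(z)$ at the rational points of $Q$, and hence on all of $Q$ by continuity. Let $\Pi$ be the convex hull of the rearrangements of $(w_1,\dots,w_N)$, so that $\IDCG(z^t)=\max_{x\in\Pi}x^\top z^t$. We have shown
\[
 \min_{z\in Q}\ \max_{x^1,\dots,x^G\in\Pi}\ \sum_t\Delta_t(\lambda x^t-a)^\top z^t\ge0 .
\]
By the minimax theorem, one choice of $x^1,\dots,x^G$ makes the sum non-negative on all of $Q$. Put $y^t=\lambda x^t-a$.

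The polytope $Q$ is non-empty and is defined by finitely many inequalities $p(z)\ge0$, each $p$ being a price of one assertion. By Farkas' lemma, an affine function that is non-negative on $Q$ is a non-negative combination of these prices and the constant one. Grouping terms by assertion gives Eq.~\ref{eq:price}, so $y\in\mathcal Y(E)$. Since $T_m(x^t)\le Z_m$ for all $m$, we obtain $R_0(a+y^t)\le\lambda$.
\end{proof}

\paragraph{Values of the witness.}
Let $g$ attain $\lambda=R(E)>0$, and let $g'=f(g,g)$ for a midpoint $f$. Each outcome is admissible, so $a^\top g'-\lambda\IDCG(g')\le0$. By Eq.~\ref{eq:jensen}, the expectation of this quantity is at least zero. It therefore vanishes for every outcome. Since $\Ex g'=g\ne0$, some outcome is non-zero, and that outcome attains the risk.

\section{Implementation and the Ordinal Case}
\label{app:impl}
\paragraph{Risk and certificate.}
Equation~\ref{eq:main} minimizes $\lambda\ge0$ subject to $T_m(a+y^t)\le\lambda Z_m$ for all $m,t$. Equation~\ref{eq:top} expresses each such condition by $O(N)$ linear inequalities. The coefficients of the prices are further variables, with one inequality per allowed assignment, and Eq.~\ref{eq:price} adds $NG+1$ equations. This linear program has polynomial size.

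For the standard discount, rounding each $w_j$ up to $b$ binary places changes every loss by $O(K2^{-b})$, because ideal DCG is at least the largest gain.

\paragraph{Witness.}
Suppose $\lambda=R(E)>0$. The function $\Psi(z)=a^\top\bar z-\lambda I(z)$ has maximum zero on $Q$. Over $\{z\in Q:\Psi(z)\ge0\}$, maximize $\bar z_1$; fix its value and maximize $\bar z_2$; continue through $\bar z_N$. Each stage is a linear program, again by Eq.~\ref{eq:top}.

Let $z$ be a rational optimum of stage $j$, and let $g$ be its rounding from Lemma~\ref{lem:round}. Since $\Psi(z(g))\le0$ and $\Ex\Psi(z(g))\ge0$, every outcome $z(g)$ is feasible in the first stage. Thus $g_1\le\bar z_1$, and $\Ex g_1=\bar z_1$ forces equality. Inductively, $g_d=\bar z_d$ for all $d\le j$. The values fixed along the way therefore lie in $D$, so all the programs have polynomial size.

After the last stage, $\bar z=g$ is admissible and $a^\top g=\lambda\IDCG(g)$. It is non-zero, being lexicographically at least every witness. The rounding is used only in the analysis. This completes the proof of Theorem~\ref{thm:main}(i).

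\paragraph{A closed form for weak comparisons.}
In the model of \citet{wang2026}, the optimal shift is an isotonic regression. The argument adapts the minimum-norm principle of \citet{fujishige1980}.

\begin{proposition}[Ordinal certificate]
Let $E$ consist of weak comparisons, and let $\hat a$ be the Euclidean projection of $a$ onto the cone of real vectors satisfying them. Then $R(E)=R_0(\hat a)$, and a subset of at most $N-1$ comparisons gives the same risk.
\end{proposition}
\begin{proof}
Write $(i,j)$ for $g_j\ge g_i$ and $\mathbf e_d$ for a unit vector. The optimality conditions give $\hat a=a+\sum_{(i,j)}\phi_{ij}(\mathbf e_j-\mathbf e_i)$, where $\phi\ge0$ and $\phi_{ij}>0$ only if $\hat a_i=\hat a_j$. By Carath\'eodory's theorem, we may take the vectors used to be linearly independent. They correspond to a set $E'$ of at most $N-1$ comparisons. The prices $\phi_{ij}(g_j-g_i)$ show that $R(E)\le R(E')\le R_0(\hat a)$.

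Let $S$ be an upper level set of $\hat a$. The vector $\gamma_G\mathbf1_S$ is admissible, and no pair of $E'$ crosses $S$. Hence $T_{|S|}(\hat a)=a(S)\le R(E)Z_{|S|}$. Between consecutive level-set sizes, including $0$ and $N$, the function $T_m(\hat a)$ is linear in $m$ and $Z_m$ is concave. The inequality thus holds for all $m$, so $R_0(\hat a)\le R(E)$.
\end{proof}

\section{Hardness Without a Midpoint}
\label{app:hard}
From now on the discount is standard, and gains are rescaled so that $\gamma_G=1$. We use $\sum_{j\le m}1/\log_2(j+1)\sim m/\log_2m$. Exposure differences cannot be chosen freely, so we first realize unit weights by actual rankings.

\begin{lemma}[Embedding]
\label{lem:embed}
Fix a rational $\varepsilon\in(-1,1)$. Take $W\ge2$ test documents with signs $\sigma_d\in\{-1,0,1\}$, an integer $0\le H\le W$, a rational $B$ with $|B|\le W$, and $K\ge3W$ with $3Z_W\le(1-|\varepsilon|)Z_K$. With sums over the test documents, define
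\[
 J(g)=\sum_d\sigma_dg_d+\varepsilon\Bigl[H-\sum_dg_d\Bigr]_+ .
\]
In time polynomial in $K$ and the input size, one can build two top-$K$ lists from the test documents and padding documents, and mark $K-H$ of the padding documents, so that the following holds. If $g\in[0,1]^C$ is one on marked padding and zero on other padding, and either $H=0$ or $g$ is binary, then
\[
 \Bigl|\frac{a^\top g-\varepsilon\IDCG(g)}{w_K}-\bigl(J(g)-B\bigr)\Bigr|
 \le\eta:=\frac{4W^2}{K}+2\log_2(K+1).
\]
\end{lemma}
\begin{proof}
Give each test document its own position among the last $W$. It occupies that position in the incumbent only, in the proposal only, or in both, as its sign is $1$, $-1$, or $0$. Fill all remaining slots with distinct padding documents.

For $K-W<j\le K$,
\[
 0\le\frac{w_j}{w_K}-1=\frac{\ln\frac{K+1}{j+1}}{\ln(j+1)}\le\frac{2W}K .
\]
The test documents therefore contribute $w_K\sum_d\sigma_dg_d$ to $a^\top g$, with error at most $2w_KW^2/K$. With the same error bound, $\IDCG(g)$ equals $Z_K-w_K[H-\sum_dg_d]_+$. It remains to choose marked documents whose total exposure difference is within $2$ of $\varepsilon Z_K-Bw_K$.

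Mark the first $i$ documents of the incumbent and the first $K-H-i$ of the proposal, where $W-H\le i\le K-W$. Their total is $Z_i-Z_{K-H-i}$. As $i$ grows, it moves in steps of at most $2$ from at most $-(Z_K-2Z_W)$ to at least $Z_K-2Z_W$. The target has absolute value at most $|\varepsilon|Z_K+Z_W\le Z_K-2Z_W$. Some $i$ is thus within $1$ of it, and evaluating to constant absolute precision finds an $i$ within $2$.
\end{proof}

We use one result of \citet{hastad2001}: it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which at most $9/10$ of the clauses can be satisfied. Form the usual graph on the $n$ literal occurrences, joining occurrences in the same clause and complementary occurrences. Its independence number $\alpha$ is the largest number of simultaneously satisfiable clauses. Distinguishing $\alpha\ge n/3$ from $\alpha\le3n/10$ is therefore NP-hard. Taking disjoint copies, we may assume that $n$ is large.

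\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:equiv}, some fixed evidence $E_0$ and weights $c$ force $\{(p,s),(s,p)\}$, $p<s$, on two variables $(\xi,\zeta)$. Scale $c$ so that it is integral and every admissible non-maximizer is at least $1$ below the maximum $c^*$.

Given a graph on $n$ vertices, make a copy $g^v$ of $E_0$ for each vertex $v$. For each edge $uv$, oriented arbitrarily, assert $\xi_u\le\zeta_v$. Consider
\[
 J=\sum_v\bigl(c^\top g^v+\xi_v\bigr).
\]
A copy contributes $c^*+s$ if it is a maximizer with $(\xi_v,\zeta_v)=(s,p)$, and at most $c^*+p$ otherwise. Copies of the first kind form an independent set. Conversely, any independent set is realized by giving all other copies a maximizer with $(p,s)$. Hence
\[
 \max J=n(c^*+p)+(s-p)\alpha .
\]
Put $\beta=(s-p)/60$ and $B=n(c^*+p)+19\beta n$. Then $\max J\ge B+\beta n$ if $\alpha\ge n/3$, and $\max J\le B-\beta n$ if $\alpha\le3n/10$.

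Replace a variable with coefficient $h\ne0$ in $J$ by $|h|$ test documents with the sign of $h$, tied by comparisons in both directions. A variable with coefficient zero becomes one document of sign zero. This gives $W=\kappa_0n$ test documents for a constant $\kappa_0$. We have $|B|\le W$, because $B/n$ lies between two possible contributions of one copy.

Apply Lemma~\ref{lem:embed} with $H=0$ and $K=\kappa W$, where $\kappa$ is a fixed integer exceeding both $3/(1-\varepsilon)$ and $16\kappa_0/\beta$. Fix the padding gains by labels. For large $n$, the hypotheses of the lemma hold, $\eta\le\beta n/2$, and $Z_K\le2Kw_K$. All admissible gains have ideal DCG $Z_K$. If $\alpha\le3n/10$, every loss is below $\varepsilon$, so $R(E)\le\varepsilon$. If $\alpha\ge n/3$, some loss is at least
\[
 \varepsilon+\frac{w_K\beta n}{2Z_K}\ge\varepsilon+\delta,\qquad\delta=\frac{\beta}{4\kappa\kappa_0}.
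\]
This proves hardness.

For the last claim, apply the construction to a large complete graph, so that $R(E)\le\varepsilon$. Define $z$ by giving each copy the average of the indicator vectors of two maximizers, one with $(p,s)$ and one with $(s,p)$, and giving the padding its labels. All $\xi_u$ and $\zeta_v$ are then uniform on $\{p,s\}$, so each edge assertion is met by mixing $(p,p)$ and $(s,s)$. Thus $z\in Q$. Moreover, $I(z)=\IDCG(\bar z)=Z_K$ and $J(\bar z)=n(c^*+p)+(s-p)n/2\ge B+\beta n$. Lemma~\ref{lem:embed} gives $a^\top\bar z\ge(\varepsilon+\delta)I(z)$. By Eq.~\ref{eq:sound}, the right side of Eq.~\ref{eq:main} is at least $\varepsilon+\delta$.
\end{proof}

\section{Negative Tolerance and False Assertions}
\label{app:limits}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
We reduce from finding a $k$-clique in a graph with $n$ vertices. Assume that $3\le k\le n$, that there are at least $\binom k2$ edges, and that $n$ is large. Put $M=n^2$. Both constructions have $n\le W=O(n^4)$ test documents and use Lemma~\ref{lem:embed} with $K=W^3$, so $\eta=O(\log n)$.

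(a) Let $L=\lceil2/|\varepsilon|\rceil$. Represent each vertex by $M$ tied documents of sign $-1$, and each edge by $LM$ tied documents of sign $0$. Assert that each edge has gain at most that of each endpoint, and fix the padding by labels. Take $H=M(k+L\binom k2)$ and $B=-M(k+\frac12)$. Admissible gains select $i$ vertices and $j\le\binom i2$ edges among them, and
\[
 \frac JM=-i-|\varepsilon|\Bigl[k-i+L\Bigl(\binom k2-j\Bigr)\Bigr]_+ .
\]
A $k$-clique with all its edges gives $-k$. Every other selection gives at most $-k-1$. This is immediate for $i>k$. For $i=k$, the second term is at most $-2$. For $i<k$, we have $\binom k2-j\ge k-i$, so $J/M\le-i-2(k-i)$. Since $M/2>\eta$, some loss exceeds $\varepsilon$ exactly when there is a $k$-clique.

(b) Represent each vertex by one document of sign $0$, labelled zero. Represent each edge by $M$ documents of sign $1$, each asserted to have gain at most that of each endpoint. Take $H=0$ and $B=M(\binom k2-\frac12)$. Label unmarked padding zero, and assert that each marked document is at least as relevant as every other document.

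A non-empty set containing only $i<K$ marked documents violates at least $\max(i,1)(K-i)\ge K-1>k$ assertions. Every set $S$ allowed in $R^{(k)}_{\rm mix}$ therefore contains all marked documents and has denominator $Z_K$.

If there is a $k$-clique, add its vertex and edge documents to the marked ones. This violates exactly $k$ labels and has $J-B=M/2>\eta$, so its loss exceeds $\varepsilon$.

Suppose there is none. An allowed set contains at most $k$ vertex documents, and at most $k$ edge documents with a missing endpoint. So $J\le M(\binom k2-1)+k$. It also contains at most $k$ unmarked padding documents, which change $a(S)$ by at most $k$. Hence
\[
 \frac{a(S)-\varepsilon Z_K}{w_K}\le-\frac M2+k+\eta+k\log_2(K+1)<0,
\]
and $R^{(k)}_{\rm mix}\le\varepsilon$.
\end{proof}

\end{document}
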